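# Distributed reactive power feedback control on the exact power flow model, and a counterexample for its asynchronous version

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study microgenerators that regulate voltages and reduce losses in a distribution grid using their own voltage phasors and messages from their neighbors. Bolognani, Carli, Cavraro and Zampieri proved that a dual ascent law for this task converges on a linearized grid model. We prove that the same law converges on the exact AC equations, for every step size below their bound, provided that the loading and the impedance errors are below a threshold. The threshold is independent of the voltage and power limits, and no constraint qualification is needed. Unless the problem is infeasible up to a second-order margin, convergence is exponential, the limit satisfies all constraints exactly, and its losses exceed the global minimum by a fourth-order term. A second law extends the result to arbitrary X/R ratios, with local gains and with inverter ratings respected at every step. Finally, we disprove the conjecture that the synchronous step size bound is valid for the asynchronous algorithm: no fixed fraction of it suffices.

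## I. Introduction

Inverters connected to a distribution grid can supply reactive power, and can thereby support voltages and reduce line losses. Since most loads are not monitored, it is attractive to solve the resulting optimal reactive power flow (ORPF) problem by feedback, alternating voltage measurements with set-point updates.

Bolognani, Carli, Cavraro and Zampieri [1] proposed such a law, with constraints on both voltages and reactive powers. Their main theorem gives a step size bound under which the synchronous law converges, after the nonlinear terms of the power flow equations have been discarded. They state asynchronous results for one family of constraints at a time, and conjecture that the synchronous bound remains valid when both are present.

Several neighbor-to-neighbor controllers have followed. Qu and Li [2] enforce the inverter ratings at every step. Magnússon, Qu and Li [3] also allow bounded delays, for separable costs and smaller steps, and Zhan et al. [4] use nested feedback loops. The convergence proofs in these works assume a linear grid. General asynchronous dual ascent is treated in [5], again under its own step size conditions.

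For nonlinear plants, the guarantees we know require something in exchange. Dall'Anese and Simonetto [6] regularize the Lagrangian and reach a neighborhood of the solution. Colombino, Simpson-Porco and Bernstein [7], whose work is closest to ours, prove convergence to a point with a constant approximate sensitivity, but replace the output constraints by penalties. Häberle et al. [8] keep hard constraints, but use exact sensitivities, independent active constraints and a centralized projection. The obstacle is that the dual function is not strongly concave. A small model error can then destroy monotonicity, and treating it as a bounded disturbance gives convergence only to a ball.

In this paper we prove three results.

1. The unmodified law of [1] converges on the exact AC model (Theorem 1).
2. A law with locally computed gains does so for arbitrary X/R ratios, and never exceeds the inverter ratings (Theorem 2).
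3. The conjecture of [1] is false, even after the bound is multiplied by any positive constant (Theorem 3).

The first two rest on a small-gain argument in total variation, which builds on a known property of products of paracontracting matrices [9], [10]. Like the approximation in [1], they concern light loading. Our threshold depends on the grid, and we do not give a practical numerical value for it.

Sections II–V set up the model and the problem. Sections VI and VII describe the algorithms, and Section VIII states the results. Section IX concludes, and the main proofs are in the appendices.

## II. Mathematical preliminaries and notation

We write $j$ for the imaginary unit, $\bar u$ for the conjugate and $u^H$ for the conjugate transpose. The vector of ones is $\mathbf 1$, and $\mathbf 1_h$ is the $h$-th unit vector. Norms are Euclidean unless specified otherwise. The projections on a box $S$ and on the nonnegative orthant are $\Pi_S$ and $[\cdot]_+$.

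A map is *piecewise affine* if its domain is covered by finitely many closed polyhedra with nonempty interior, called cells, on each of which it is affine. Such a map is Lipschitz.

We use Hoffman's bound [11]: for every matrix $A$ there is $c$ such that $\operatorname{dist}(x,\{y:Ay\le b\})\le c\|[Ax-b]_+\|$ for all $x$, and for all $b$ for which the set is nonempty.

## III. Cyber-physical model of the grid

### A. Physical layer

The grid is a connected graph, possibly meshed. Its nodes are the point of common coupling (PCC), $n$ generators (subscript $G$) and the loads (subscript $L$). The lines have nominal series impedances $z$, with positive real parts, and true impedances $z'$.

We divide voltages by the PCC phasor, whose magnitude is $U_N$, and we divide powers and multipliers by $U_N^2$. Let $\mathcal Y$ and $\mathcal Y'$ be the nominal and true admittance matrices, without the row and column of the PCC. Voltages, currents and power injections at the other nodes satisfy

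$$i=\mathcal Y'(u-\mathbf 1),\qquad u_h\bar i_h=s_h. \tag{1}$$

Here $s_G=p_G+jq$ and $s_L=p_L+jq_L$. The input is $q\in\mathbb R^n$, while $p_G$ and $s_L$ are constant and unknown. Half the losses equal

$$J=\tfrac12(u-\mathbf 1)^H\,\Re(\mathcal Y')\,(u-\mathbf 1).$$

Put $Z=\mathcal Y^{-1}$ and

$$Z_{GG}=R+jX,\qquad Y=Z_{GG}^{-1},\qquad K=YZ_{GL},\qquad \chi=\|\Im K\|.$$

Since $\mathcal Y$ is symmetric with positive definite real part, these matrices exist, and $R$ and $\Re Y$ are positive definite. The following assumption of [1] is needed only for the algorithm of [1].

**Assumption 1.** All nominal impedances have the same angle $\theta\in(0,\pi/2)$.

Under Assumption 1, $Z_{GG}=e^{j\theta}M$ with $M$ real and positive definite, and $\chi=0$. We then write $G=M^{-1}$.

### B. Cyber layer

The agents are the generators and the PCC. Each measures its own voltage phasor. Two agents are neighbors if some path joins them without meeting a third agent. As $Y$ is a Schur complement of $\mathcal Y$, its off-diagonal entries vanish except between neighbors. We define

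$$v_h=\tfrac12(|u_h|^2-1),\qquad w_h=v_h+j\angle u_h .$$

The $h$-th row of $Y$ sums to zero unless $h$ is a neighbor of the PCC. Hence agent $h$ can compute $[Yw]_h$ and $\bar u_h[Y(u_G-\mathbf 1)]_h$ from its own measurement and those of its neighbors.

## IV. Approximated model and its remainder

Let $\sigma>0$ satisfy $\|(p_G,s_L)\|\le\sigma$, and put

$$\varepsilon=\sigma+\|z'-z\|.$$

For small $q$ and $\varepsilon$, the implicit function theorem gives a unique solution $u(q)$ of (1) near $\mathbf 1$. We take this to be the steady state that the grid reaches between iterations. Define

$$a(q)=v(q)-Xq,\qquad \hat s(q)=Yw(q)+jq,$$
$$\hat q(q)=q+\Im\big(\operatorname{diag}(\bar u_G)\,Y(u_G-\mathbf 1)\big).$$

Note that $a=\Re(Z_{GG}\hat s)$. In the linear model these three functions are constant. The next lemma bounds their variation in the exact model.

**Lemma 1.** *Fix $\kappa\ge1$ and let $B_\kappa=\{q:\|q\|\le\kappa\sigma\}$. For sufficiently small $\varepsilon$ the following hold on $B_\kappa$, with the threshold and the constants depending only on $\kappa$ and the nominal grid.*

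1. *The functions $a,\hat s,\hat q$ are $O(\sigma)$ and have Lipschitz constants $O(\varepsilon)$. Moreover $\hat q=\Im\hat s+O(\varepsilon\sigma)$.*
2. *$J=O(\sigma^2)$, $\nabla^2J=R+O(\varepsilon)$, and $\nabla J=R(q-\Im\hat s)+O((\varepsilon+\chi)\sigma)$.*
3. *Every solution of (1) with $\|u-\mathbf 1\|\le\kappa\sigma$ equals $u(q)$.*

*Proof.* Write (1) as $u=\mathbf 1+(\mathcal Y')^{-1}\overline{(s/u)}$, with componentwise division. Near $(s,z')=(0,z)$ the solution is locally unique and smooth, which gives item 3. It equals $\mathbf 1$ whenever $s=0$, and its $s$-derivative at $(0,z)$ is $s\mapsto Z\bar s$.

A smooth function of $(s,z')$ that vanishes for $s=0$ differs from its linear part at $(0,z)$ by a term with $s$-derivative $O(\varepsilon)$ and value $O(\varepsilon\sigma)$. The linear part of $w$, and of $u_G-\mathbf 1$, is $Z_{GG}(\bar s_G+K\bar s_L)$. Those of $\hat s$ and $\hat q$ are therefore $p_G+K\bar s_L$ and $\Im(K\bar s_L)$. Neither depends on $q$, which gives item 1.

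The quadratic part of $J$ is $\frac12s^H\Re(Z)s$. Its $q$-gradient is $Rq+\Re(Z_{GG}K)q_L=R(q+\Re(K)q_L)+O(\chi\sigma)$. Since $\Im(K\bar s_L)=-\Re(K)q_L+O(\chi\sigma)$, item 2 follows. ∎

## V. Optimal reactive power flow problem

Let $V=[v_{\min},v_{\max}]$ and $Q=[q_{\min},q_{\max}]$ be nonempty boxes in $\mathbb R^n$. The ORPF problem is

$$\min_{u,q}\ J\qquad\text{subject to (1)},\quad v\in V,\quad q\in Q. \tag{2}$$

It is nonconvex, and the minimum is taken over all solutions of (1). We denote its value by $J^*$.

For constant vectors $a$ and $\hat q$, the linearized problem is

$$\min_q\ \tfrac12(q-\hat q)^TR(q-\hat q)\qquad\text{subject to}\quad \Phi q+b(a)\le0, \tag{3}$$

where

$$\Phi=\begin{bmatrix}-X\\X\\-I\\I\end{bmatrix},\qquad b(a)=\begin{bmatrix}v_{\min}-a\\a-v_{\max}\\q_{\min}\\-q_{\max}\end{bmatrix}.$$

The vector $g(q)=\Phi q+b(a(q))$ collects the exact constraint functions $v_{\min}-v$, $v-v_{\max}$, $q_{\min}-q$ and $q-q_{\max}$. Each agent measures its own four components.

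## VI. Two synchronous algorithms

The first algorithm is that of [1], with the gains used in its convergence analysis. It requires Assumption 1 and stores multipliers $\nu=(\lambda_{\min},\lambda_{\max},\mu_{\min},\mu_{\max})$.

---

**Algorithm A.** At each iteration the agents measure their voltages and set

$$\nu^+=[\nu+\eta\,g(q)]_+,\qquad q^+=\hat q(q)-G\Phi^T\nu^+ . \tag{4}$$

---

The update is distributed because $G\Phi^T\nu=\sin\theta\,(\lambda_{\max}-\lambda_{\min})+G(\mu_{\max}-\mu_{\min})$. The step size $\gamma$ of [1] corresponds to $\eta=2\gamma/U_N^2$, and the bound of [1, Theorem 1] reads $\eta\le2/\rho$, where

$$\rho=\|\Phi G\Phi^T\|=2\,\|G+\sin^2\theta\,M\|.$$

Algorithm A may request more reactive power than an inverter can supply. The second algorithm avoids this and needs no assumption on the X/R ratios. It stores virtual voltages $\xi\in\mathbb C^n$ and multipliers $\pi\in\mathbb C^n$. Let $D$ be diagonal with $D_{hh}=\sum_k|Y_{hk}|$, and let $\Pi_V$ act only on the real part of a complex vector.

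---

**Algorithm B.** At each iteration the agents measure $w$ and set

$$\begin{aligned}
\xi^+&=\Pi_V\big[\xi-(3D)^{-1}(\Re(Y)\xi+Y^H\pi)\big],\\
q^+&=\Pi_Q\big[q-\tfrac12D\,\Im\pi\big],\\
\pi^+&=\pi+(3D)^{-1}\big(Y(2\xi^+-\xi-w)+2j(q^+-q)\big).
\end{aligned}\tag{5}$$

---

Each iteration uses two exchanges between neighbors, and agent $h$ needs only row $h$ of $Y$. Update (5) is one step of the Condat–Vũ method, with diagonal gains in the manner of Pock and Chambolle [12], for

$$\min\ \tfrac12\xi^H\Re(Y)\xi\quad\text{subject to}\quad Y\xi+jq=\hat s,\ \ \Re\xi\in V,\ \ q\in Q. \tag{6}$$

Eliminating $\xi$ turns (6) into (3), up to a constant in the cost, with $a=\Re(Z_{GG}\hat s)$ and $\hat q=\Im\hat s$. The offset $\hat s=Yw+jq$ is measured again at every step, as in constraint adaptation [13].

## VII. Asynchronous algorithm

In the asynchronous algorithm of [1], the generators have independent exponential timers of equal rate. Thus the active agents $h(0),h(1),\dots$ are independent and uniform. At iteration $t$, agent $h(t)$ applies (4) to its own four multipliers and then to its own set-point. All other variables keep their values. As in [1], we study this algorithm on the linear model, where $a$ and $\hat q$ are constant.

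## VIII. Convergence analysis

### A. Synchronous case

**Assumption 2.** The number $\sigma$ bounds the norm of $(p_G,s_L)$, the norms of $q(0)$ and of the other initial controller variables, and the distances from the origin to $V$ and $Q$.

In the usual situation both boxes contain the origin, and Assumption 2 then places no restriction on the limits.

**Theorem 1.** *Let Assumption 1 hold and fix $0<\eta<2/\rho$. There are $\varepsilon_0,c>0$ and $r\in(0,1)$, depending only on the nominal grid and on $\eta$, with the following property. Under Assumption 2 with $\varepsilon\le\varepsilon_0$, Algorithm A in closed loop with (1) is well defined for all $t$, and*

$$\sum_{t\ge0}\|q(t+1)-q(t)\|\le c\,\sigma .$$

*In particular $q(t)$ has a limit $q_\infty$. Exactly one of the following holds.*

*(i) All controller variables converge with error $O(r^t)$. The limit satisfies $v(q_\infty)\in V$ and $q_\infty\in Q$. Problem (2) has a global minimizer, and every global minimizer $(u^*,q^*)$ satisfies*

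$$\|q_\infty-q^*\|\le c\,\varepsilon\sigma,\qquad 0\le J(q_\infty)-J^*\le c\,\varepsilon^2\sigma^2. \tag{7}$$

*(ii) The controller state grows linearly in $t$, and no $q\in Q$ with $\|q\|\le\sigma$ satisfies*

$$v_{\min}+c\,\varepsilon\sigma\mathbf 1\le v(q)\le v_{\max}-c\,\varepsilon\sigma\mathbf 1 .$$

**Theorem 2.** *For arbitrary nominal impedances with positive real parts, the conclusions of Theorem 1 hold for Algorithm B under Assumption 2, with $\varepsilon+\chi$ in place of $\varepsilon$ in (7). The constants depend only on the nominal grid, and $q(t)\in Q$ for every $t\ge1$.*

The proofs are in Appendices A and B. The rate $r$ is uniform in the loads and limits, but the constant in $O(r^t)$ may depend on them and on the initial state.

**Remark 1.** In the regime of [1], the physical powers are fixed, $z'=z$, the voltage band contains $U_N$, and $U_N\to\infty$. Then $\varepsilon=\sigma=O(U_N^{-2})$. In physical units the losses are $O(U_N^{-2})$, and in case (i) they exceed the global minimum by $O(U_N^{-6})$. Since $z'$ need not satisfy Assumption 1, Theorem 1 also proves robustness to a small spread of the X/R ratios, which [1] examined by simulation.

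**Remark 2.** We have $K=-\mathcal Y_{GL}\mathcal Y_{LL}^{-1}$. Hence $\chi=0$ whenever, for each connected group of load buses, the lines touching that group share one X/R ratio. Different groups, and lines joining two agents, may have unrelated ratios. Even when $\chi$ is large, it affects only the optimality estimate (7).

**Remark 3.** The endpoint $\eta=2/\rho$ cannot be allowed for arbitrary limits, even on the linear model. Take one generator, $a=\hat q=0$ and $V=Q=\{0\}$. If all four multipliers are large compared with $q=-G\Phi^T\nu$, then (4) gives $q^+=(1-\eta\rho)q=-q$ forever.

### B. Asynchronous case

It is conjectured in [1, Section IX] that $\eta\le2/\rho$ also ensures convergence of the asynchronous algorithm, and half of this bound is used in the simulations there.

**Theorem 3.** *For every $\theta\in(0,\pi/2)$ and $\tau\in(0,1]$ there exist a radial grid satisfying Assumption 1, loads, limits common to all generators, and a step $0<\eta\le\tau\cdot2/\rho$, such that:*

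1. *Problem (3) is strictly feasible, and the constraints active at its solution $q^*$ are linearly independent and have positive multipliers.*
2. *The asynchronous algorithm, started from $\nu=0$ and $q=0$, satisfies $\mathbb P(q(t)\to q^*)=0$.*

The proof is in Appendix C. The mechanism is that stale set-points give extra inertia to tightly coupled groups of saturated generators. If this inertia varies along the feeder, the loop closed by a single voltage multiplier can become unstable. The grids we construct are very large, so the theorem does not contradict the simulations in [1].

## IX. Conclusions

At light loading, the synchronous law of [1] converges on the exact AC equations, with hard constraints and without regularization. The same argument covers a law with local gains, enforced ratings and arbitrary X/R ratios. Random activation, by contrast, can destroy convergence at any fixed fraction of the synchronous step size bound. It remains open to find useful numerical estimates of $\varepsilon_0$, and to determine the correct asynchronous bound.

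## Appendix A. A small-gain theorem in total variation

In this appendix the norm on the state space comes from an arbitrary inner product. The first lemma is known [9]; see also [10]. We include a proof.

**Lemma 2.** *Let $\mathcal A$ be a finite set of matrices such that $\|Ax\|^2\le\|x\|^2-\alpha\|Ax-x\|^2$ for all $A\in\mathcal A$ and all $x$, where $\alpha>0$. Then there is a norm $\|\cdot\|_*\ge\|\cdot\|$ with*

$$\|Ax\|_*+\|Ax-x\|\le\|x\|_*\qquad\text{for all }A\in\mathcal A\text{ and all }x.$$

*Proof.* Consider finite trajectories $x_{t+1}=A_tx_t$ with $A_t\in\mathcal A$. Call $\sum\|x_{t+1}-x_t\|$ the length, and let $E$ be the total decrease of $\|x_t\|^2$. We show by induction on $|\mathcal A|$ that the length is at most a constant times $\sqrt E$. The empty set is trivial.

The matrices are nonexpansive, so they preserve the orthogonal complement of their common fixed space. We may therefore assume that this space is zero. Cut the trajectory into epochs, each ending as soon as every matrix has been used in it. By induction, and by the hypothesis applied to the last step, a complete or incomplete epoch with decrease $E'$ has length $\Lambda\le c_1\sqrt{E'}$.

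If a complete epoch starts at $x$, every $A$ is applied at a point within $\Lambda$ of $x$, so $\|Ax-x\|\le3\Lambda$. Since the common fixed space is zero, $\|x\|\le c_2\sqrt{E'}$. Each complete epoch thus reduces the norm by a fixed factor, and the total length is at most $c_3\|x_0\|$. If there is a complete epoch, this is at most $c_3c_2\sqrt E$. Otherwise the bound $c_1\sqrt E$ applies. This completes the induction.

Now let $\|x\|_*$ be $\|x\|$ plus the supremum of the lengths of trajectories starting at $x$. This is a finite norm with the required property. ∎

**Proposition 1.** *Let $T(x,d)$ be piecewise affine in $(x,d)$, let $C$ be a matrix, and let $\alpha>0$. Suppose that for all $x_1,x_2,d$ the differences $\tilde x=x_1-x_2$ and $\tilde x^+=T(x_1,d)-T(x_2,d)$ satisfy*

$$\|\tilde x^+\|^2\le\|\tilde x\|^2-\alpha\|\tilde x^+-\tilde x\|^2-\alpha\|C\tilde x\|^2. \tag{8}$$

*Then there are $\Gamma,L_0>0$ and $r\in(0,1)$ such that, for every $L_0$-Lipschitz map $d(\cdot)$, every trajectory of*

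$$x(t+1)=T\big(x(t),d(q(t))\big),\qquad q(t)=Cx(t)$$

*has the following properties.*

1. *$\sum_t\|q(t+1)-q(t)\|\le\Gamma\|x(1)-x(0)\|$, so $q(t)$ has a limit $q_\infty$.*
2. *If $T_\infty=T(\cdot,d(q_\infty))$ has a fixed point, then $x(t)$ converges to one with error $O(r^t)$. Otherwise $x(t+1)-x(t)$ converges to a nonzero vector.*

*Proof.* Let $A_i$ be the $x$-derivative of $T$ on the $i$-th cell. Applying (8) inside the cell shows that the $A_i$ satisfy the hypothesis of Lemma 2. It also shows that $A_ix=x$ implies $Cx=0$. Hence $\|Cx\|\le c_0\|A_ix-x\|$ for all $i$ and $x$, with some constant $c_0$.

Put $\Delta(t)=x(t+1)-x(t)$. Following the segment from $x(t)$ to $x(t+1)$ through the cells, with $d$ held fixed, gives

$$\Delta(t+1)=\sum_i\omega_iA_i\Delta(t)+e(t).$$

Here the $\omega_i$ are convex weights depending on $t$. The term $e(t)$ accounts for the change of $d$, and $\|e(t)\|_*\le c_1L_0\|C\Delta(t)\|$.

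Let $m(t)=\sum_i\omega_i\|A_i\Delta(t)-\Delta(t)\|$, so that $\|C\Delta(t)\|\le c_0m(t)$. If $c_0c_1L_0\le\frac12$, Lemma 2 gives

$$\|\Delta(t+1)\|_*\le\|\Delta(t)\|_*-\tfrac12m(t).$$

Thus $\sum_tm(t)\le2\|\Delta(0)\|_*$, which proves item 1. Since $\|\Delta(t+1)-\Delta(t)\|\le\frac32m(t)$, the increments have a limit $\Delta_\infty$. Also $T_\infty x(t)-x(t)\to\Delta_\infty$.

Consider the sections of the cells at $d=d(q_\infty)$. The affine image of a polyhedron is closed. Hence, on a section with no fixed point, $\|T_\infty x-x\|$ is bounded away from zero. In particular, $\Delta_\infty\ne0$ if $T_\infty$ has no fixed point.

Suppose instead that its fixed set $F$ is nonempty. For $x^*\in F$, (8) gives $\|x(t+1)-x^*\|\le\|x(t)-x^*\|+o(1)$. So $x(t)=o(t)$ and $\Delta_\infty=0$. For large $t$, the state therefore lies in a section that meets $F$. Hoffman's bound gives

$$\ell(t):=\operatorname{dist}(x(t),F)\le H\|T_\infty x(t)-x(t)\|\to0 .$$

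The constant $H$, which we take larger than $\sqrt\alpha$, depends only on $T$, because $d$ enters only the right-hand sides of the relevant linear systems.

By (8), $C$ is constant on $F$, and its value there must be $q_\infty$. Hence $\|q(t)-q_\infty\|\le\|C\|\ell(t)$. Applying (8) to $x(t)$ and its nearest point in $F$, we obtain

$$\ell(t+1)\le\Big(\sqrt{1-\alpha/H^2}+c_2L_0\Big)\ell(t).$$

For small $L_0$ the factor is a number $r<1$. Finally $\|\Delta(t)\|=O(\ell(t))$, which proves item 2. ∎

## Appendix B. Proof of Theorems 1 and 2

We treat the limits as constant components of the parameter $d$. This makes the constants of Proposition 1 independent of them. For this purpose, projection on $[l_1,l_2]$ is defined for all $l_1,l_2$ as $\max(l_1,\min(\cdot,l_2))$. It is always a projection on an interval or a point. Tildes denote differences, as in (8).

### A. Algorithm A satisfies (8)

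Let $x=(\nu,y)$, $Cx=y-G\Phi^T\nu$, and

$$T(x,d)=\big([\nu+\eta(\Phi Cx+b(a))]_+,\ \hat q\big),$$

where $d$ consists of $a$, $\hat q$ and the limits. With $y(0)=q(0)+G\Phi^T\nu(0)$, this reproduces (4).

Put $\tilde q=C\tilde x$ and $e=\tilde\nu+\eta\Phi\tilde q$. We have $\Phi^T\tilde\nu=M(\tilde y-\tilde q)$ and $\|\Phi\tilde q\|^2\le\rho\,\tilde q^TM\tilde q$. Therefore, for suitable $c_1,c_2>0$,

$$\|e\|^2\le\|\tilde\nu\|^2-\eta(2-\eta\rho)\tilde q^TM\tilde q+2\eta\,\tilde y^TM\tilde q\le\|\tilde\nu\|^2-c_1\|\tilde q\|^2+c_2\|\tilde y\|^2 .$$

Firm nonexpansiveness of the projection gives $\|\tilde\nu^+\|^2\le\|e\|^2-\|\tilde\nu^+-e\|^2$. Moreover $\tilde y^+=0$ and $\|\tilde\nu^+-\tilde\nu\|\le\|\tilde\nu^+-e\|+\eta\|\Phi\tilde q\|$. So (8) holds for the squared norm $\|\nu\|^2+(c_2+1)\|y\|^2$.

Since $R=\cos\theta\,M$, the fixed points of $T(\cdot,d)$ are the Karush–Kuhn–Tucker (KKT) points of (3), up to a scaling of the multipliers.

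### B. Algorithm B satisfies (8)

Let $x=(\xi,q,\pi)$, $Cx=q$ and $Ex=Y\xi+jq$. Let $d$ consist of $\hat s$ and the limits. The last line of (5) is

$$3D(\pi^+-\pi)=E(2x^+-x)-\hat s. \tag{9}$$

Write $|\xi|_Y^2=\xi^H\Re(Y)\xi$, and define

$$\|x\|_P^2=3\xi^HD\xi+2q^TD^{-1}q+3\pi^HD\pi-2\Re(\pi^HEx).$$

The definition of $D$ gives $|\xi|_Y^2\le\xi^HD\xi$ and $2|\pi^HY\xi|\le\pi^HD\pi+\xi^HD\xi$. Also $2|\pi^Hq|\le\pi^HD\pi+q^TD^{-1}q$. Hence the form $\|x\|_P^2-|\xi|_Y^2$ is positive definite.

Adding the monotonicity inequalities of the two projections in (5), and using (9), we obtain

$$\langle\tilde x-\tilde x^+,\tilde x^+\rangle_P\ge\Re\big((\tilde\xi^+)^H\Re(Y)\tilde\xi\big)\ge\tfrac12|\tilde\xi|_Y^2-\tfrac12|\tilde\xi^+-\tilde\xi|_Y^2 .$$

It follows that

$$\|\tilde x^+\|_P^2\le\|\tilde x\|_P^2-\big(\|\tilde x^+-\tilde x\|_P^2-|\tilde\xi^+-\tilde\xi|_Y^2\big)-|\tilde\xi|_Y^2 .$$

By (9), $\|E\tilde x\|=O(\|\tilde x^+-\tilde x\|)$, so $\|\tilde q\|=O(|\tilde\xi|_Y+\|\tilde x^+-\tilde x\|)$. This proves (8) for $\|\cdot\|_P$. The fixed points are the KKT points of (6).

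For both algorithms, then, $T(\cdot,d)$ has a fixed point exactly when the corresponding problem (3) is feasible. In that case $C$ maps every fixed point to the solution of (3).

### C. Convergence and feasibility

Under Assumption 2, $x(0)=O(\sigma)$. At zero state and zero offsets, $T$ is $O(\sigma)$, because $V$ and $Q$ lie within $\sigma$ of the origin. Lemma 1 with $\kappa=1$ therefore gives $\|x(1)-x(0)\|\le c_3\sigma$.

Fix $\kappa=1+\Gamma c_3$. Extend the offsets beyond $B_\kappa$ by composing them with the projection on this ball. Their Lipschitz constants remain $O(\varepsilon)$, so Proposition 1 applies for small $\varepsilon$. It bounds the total variation of $q$ by $\Gamma c_3\sigma$. Thus $q(t)$ stays in $B_\kappa$, and the extended system coincides with the true closed loop.

If $T_\infty$ has no fixed point, the state grows linearly, and no $q\in Q$ satisfies $Xq+a(q_\infty)\in V$. For $\|q\|\le\sigma$, Lemma 1 gives $Xq+a(q_\infty)=v(q)+O(\varepsilon\sigma)$. This is case (ii).

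Otherwise the state converges with error $O(r^t)$, and $q_\infty$ solves (3) with the offsets evaluated at $q_\infty$. In particular $g(q_\infty)\le0$, so the exact constraints hold.

### D. Optimality

In the latter case the feasible set of (2) is closed and nonempty, and $J$ is bounded below by a positive multiple of $\|u-\mathbf 1\|^2$. A global minimizer $(u^*,q^*)$ therefore exists. From $J^*\le J(q_\infty)=O(\sigma^2)$ we get $u^*-\mathbf 1=O(\sigma)$, and then $q^*=O(\sigma)$ by (1). Lemma 1, applied with a larger fixed $\kappa$, shows that $u^*=u(q^*)$.

The KKT conditions of (3) express a vector of size $O(\sigma)$ as $\Phi^T\nu$, with $\nu\ge0$ supported on the active constraints. By Carathéodory's theorem we may choose $\nu$ supported on linearly independent rows. There are finitely many such sets of rows, so $\nu=O(\sigma)$. Lemma 1 gives

$$\nabla J(q_\infty)=-\Phi^T\nu+O((\varepsilon+\chi)\sigma).$$

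Put $e=q^*-q_\infty$. For every active row $i$,

$$0\ge g_i(q^*)-g_i(q_\infty)=[\Phi e]_i+O(\varepsilon\|e\|).$$

Hence $\nu^T\Phi e\le O(\varepsilon\sigma)\|e\|$. Since $J$ is uniformly strongly convex on the ball,

$$0\ge J^*-J(q_\infty)\ge c_4\|e\|^2-c_5(\varepsilon+\chi)\sigma\|e\|.$$

This gives $\|e\|=O((\varepsilon+\chi)\sigma)$ and $J(q_\infty)-J^*=O((\varepsilon+\chi)^2\sigma^2)$. Under Assumption 1 we have $\chi=0$, and both theorems follow. ∎

## Appendix C. Proof of Theorem 3

Symbols defined in this appendix are local to it.

### A. Construction

Let $\alpha=\tau/64$ and $\varphi(t)=1-2\alpha-\alpha\cos t$. For a large integer $N$, fixed in part C, put $\ell=N^2$. For $1\le i\le\ell$ define

$$N_i=N^{2i},\quad \varphi_i=\varphi(i/N),\quad C_i=\frac{N_i}{\varphi_i},\quad d_i=\frac{C_i-N_i}{2(N_i-1)}\in(0,4\alpha].$$

Arrange on a path the PCC, generator $1$, clusters $1,\dots,\ell$, and a last generator $n$. Cluster $i$ consists of $N_i$ consecutive generators joined by edges of weight $d_i$. The edge at the PCC has weight $\delta>0$. The edge entering cluster $i$ has weight $\delta k_i$, and the edge entering generator $n$ has weight $\delta k_{\ell+1}$, where

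$$k_1=k,\qquad k_{i+1}=NC_i .$$

Write $\hat G=G^0+\delta G^1(k)$ for the Laplacian grounded at the PCC. Then $\|G^0\|\le16\alpha=\tau/4$.

For $k\in[\frac12,\frac32]$ and $b\in(0,1)$, set $\eta=\sqrt{b\delta}/\sin\theta$, and choose the impedances so that $G=\hat G/\eta$. Then

$$\eta\rho/2\le\|\hat G\|+b\,\delta\|\hat G^{-1}\|.$$

The diagonal entries of $\hat G^{-1}$ are sums of reciprocal edge weights, so $\delta\|\hat G^{-1}\|$ stays bounded as $\delta\to0$. We can therefore fix a compact interval $I_b\subset(0,1)$ of positive length such that $\eta\rho/2\le\tau$ for all $b\in I_b$, all these $k$ and all small $\delta$.

Take common limits with $q_{\min}<0<q_{\max}$ and $v_{\min}<0<v_{\max}$, and set

$$q^*=q_{\max}(\mathbf 1-\mathbf 1_n),\quad a=v_{\max}\mathbf 1_1-Xq^*,\quad \hat q=q^*+\mathbf 1_1+\hat G(\mathbf 1-\mathbf 1_n).$$

These data are realized by attaching one load bus to each generator. Then $K=I$, $\hat q=-q_L$ and $a=R(p_G+p_L)+Xq_L$, so both vectors can be prescribed.

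The point $q^*$ solves (3). Its nonzero multipliers in (4) are $\lambda^*_{\max,1}=1/\sin\theta$ and $\mu^*_{\max,h}=\eta$ for $h<n$, and all other constraints are slack. The first row of $M$ is $(\eta/\delta)\mathbf 1^T$, so the active rows are independent. Lowering all components of $q^*$ slightly gives a strictly feasible point. This proves item 1.

Define the deviations

$$y=q-q^*,\qquad \lambda=\sin\theta\,\lambda_{\max,1}-1,\qquad m_h=\mu_{\max,h}/\eta-1\quad(h<n),$$

and put $m_n=0$. Near the equilibrium, with the inactive multipliers equal to zero, agent $h$ performs in order

$$\begin{aligned}
m_h&\leftarrow m_h+y_h&&\text{if }h<n,\\
\lambda&\leftarrow\lambda+b\,\mathbf 1^Ty&&\text{if }h=1,\\
y_h&\leftarrow-[\hat Gm+\lambda\mathbf 1_1]_h .
\end{aligned}\tag{10}$$

This is a linear map $A_h=A_h^0+\delta A_h^1(k)$ of $x=(y,m_1,\dots,m_{n-1},\lambda)$, and it is defined for complex $k$ as well. Its Lyapunov exponent is

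$$L_\delta(k,b)=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|A_{h(t-1)}\cdots A_{h(0)}\|.$$

Growth of moments alone would not show that $L_\delta>0$. We instead combine an upper bound with subharmonicity in $k$, a device due to Herman [14].

### B. Averaging

Let $B(k)$ be the matrix of the following system in $\zeta_0,\dots,\zeta_\ell$:

$$C_i\dot\zeta_i=f_i-f_{i+1}\ \ (1\le i\le\ell),\qquad \dot\zeta_0+\sum_{i=1}^\ell N_i\dot\zeta_i=-f_{\ell+1}, \tag{11}$$

where $f_i=k_i(\zeta_{i-1}-\zeta_i)$ and $\zeta_{\ell+1}=0$. Let $\beta(k)$ be the largest real part of its eigenvalues.

**Lemma 3.** *We have $\limsup_{\delta\to0}nL_\delta(k,b)/\delta\le\beta(k)$. For small $\delta$, the ratio $L_\delta/\delta$ is bounded above uniformly for bounded $k$ and $b\in I_b$.*

*Proof.* Let $F$ be the subspace where $y=0$, $\lambda=0$ and $m$ is constant on each cluster. Its coordinates are $\zeta_0=m_1$ and the cluster values $\zeta_i$. Every $A_h^0$ fixes $F$ pointwise.

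We first show that, for $\delta=0$, the distance from $F$ decays exponentially in mean square. Within a cluster, (10) replaces the values $m_h$ and $m_h+y_h$ by convex combinations of such values, so their spread never increases. Suppose the agents of the cluster update twice each, in path order. Then every value has positive weight on the initial $m_h+y_h$ of the first agent, and the spread shrinks by a fixed factor. This sequence has a fixed positive probability in every time block of its length, which gives the decay within clusters.

The variable $y_n$ vanishes after its first update. After the first update of agent 1 we have $y_1=-\lambda$, and each later update of that agent gives $\lambda\leftarrow(1-b)\lambda+b\sum_{h>1}y_h$. The claimed decay follows.

In particular $(\mathbb EA_h^0)^t$ converges to a projection $\Pi$ onto $F$. Summing the increments in (10) over $h$ shows that $\mathbb EA_h^0$, and hence $\Pi$, preserves the functionals

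$$c_i=\sum_{h\in\text{cluster }i}\big((1+G^0_{hh})m_h+y_h\big),\qquad c_0=\sum_{h<n}m_h-y_n-\lambda/b .$$

On $F$ they equal $C_i\zeta_i$ and $\zeta_0+\sum_iN_i\zeta_i$. For $x\in F$, the map $A_h^1$ produces only the entry $y_h=-[G^1m]_h$. So on $\mathbb EA_h^1x$ the functionals equal $(f_i-f_{i+1})/n$ and $-f_{\ell+1}/n$. Therefore $\Pi\,\mathbb EA_h^1|_F=B(k)/n$.

Now consider $\mathcal M_\delta=\mathbb E[A_h\otimes\bar A_h]$. Let $\hat A_h$ be the map induced by $A_h^0$ on the quotient by $F$. The matrix $\mathcal M_0$ is block triangular, with diagonal blocks

$$I,\qquad I\otimes\mathbb E\hat A_h,\qquad \mathbb E\hat A_h\otimes I,\qquad \mathbb E[\hat A_h\otimes\hat A_h].$$

The last three have spectral radius below one. So $1$ is a semisimple eigenvalue with eigenspace $F\otimes F$. Its spectral projection $\lim_t\mathcal M_0^t$ sends $x\otimes x'$ to $\Pi x\otimes x'$ when $x'\in F$, and symmetrically when $x\in F$.

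By first-order perturbation of a semisimple eigenvalue, the restriction of $\mathcal M_\delta$ to the perturbed spectral subspace is similar to

$$I+\frac\delta n\,(B\otimes I+I\otimes\bar B)+O(\delta^2),$$

uniformly on compact parameter sets. The spectral radius of $\mathcal M_\delta$ is thus $1+2\delta\beta(k)/n+o(\delta)$, and it is uniformly at most $1+O(\delta)$. By Jensen's inequality, its logarithm is at least $2L_\delta$. ∎

### C. Spectrum of the averaged system

**Lemma 4.** *For large $N$, we have $\beta(0)=0$, and there is a bounded Jordan domain $\Omega\ni0$ on which $\beta$ is harmonic, whose boundary contains a real interval $I_k\subset[\frac12,\frac32]$ on which $\beta>0$.*

*Proof.* Call $k$ *regular* if $B(k)$ has exactly one eigenvalue of largest real part, counted with multiplicity. The regular values form an open set on which $\beta$ is harmonic.

At $k=0$, the equations for $\zeta_1,\dots,\zeta_\ell$ describe a grounded RC ladder that does not involve $\zeta_0$. So $B(0)$ has a simple zero eigenvalue and its other eigenvalues are negative. Thus $0$ is regular and $\beta(0)=0$.

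Regard $f_1$ as an input. The quantities $C_i\zeta_i$ evolve like the law of a birth and death chain $S(t)$ on $\{1,\dots,\ell+1\}$, absorbed at $\ell+1$. Its upward rates are $N$. Its downward rates, for $2\le i\le\ell$, are $NC_{i-1}/C_i=O(1/N)$. Take $S(0)=1$ and $\varphi_{\ell+1}=1$. By (11), the impulse response from $f_1$ to $\zeta_1-\zeta_0$ is

$$\phi_N(t)=\mathbb E\,\varphi_{S(t)}+\mathbb P(S(t)=1)/C_1\in[\tfrac12,2].$$

Let $P_N$ be its Laplace transform. Closing the loop $f_1=-k(\zeta_1-\zeta_0)$ shows that the eigenvalues of $B(k)$ in $\Re p>0$ are the zeros of $1+kP_N(p)$, with multiplicity.

On $p>0$, the function $P_N$ decreases from $\infty$ to $0$ with negative derivative. Also $|P_N(p)|<P_N(\Re p)$ for nonreal $p$ with $\Re p>0$. Hence every $k\in[-1,0)$ is regular.

As $N\to\infty$, $S(t)/N\to t$ in probability, so $\phi_N\to\varphi$ pointwise. By dominated convergence, uniformly on each half-plane $\Re p\ge c>0$,

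$$P_N(p)\to P(p)=\frac{1-2\alpha}{p}-\frac{\alpha p}{p^2+1}.$$

In the right half-plane, the zeros of $1+kP$ are those of

$$\Psi(p)=p^3+(1-3\alpha)kp^2+p+(1-2\alpha)k .$$

We need two facts about this cubic.

*(a) For $k$ on the closed lower unit semicircle, $\Psi$ has a root with positive real part.* Otherwise $\Re(\Psi'/\Psi)\ge0$ at the points of the imaginary axis where $\Psi\ne0$. At $p=0$ and $p=j$ this real part equals $\Re(1/k)/(1-2\alpha)$ and $-2\Re(1/k)/\alpha$, which forces $k=-j$. The sum of the roots is then imaginary, so all three roots are imaginary. But

$$j\Psi(j\omega)=(\omega-1)^2(\omega+1)+\alpha(3\omega^2-2)$$

is positive for $\omega\ge0$, since $\alpha\le1/64$, and its roots have sum $1-3\alpha>0$. They cannot all be real, a contradiction.

*(b) For nonreal $k$, no two roots, counted with multiplicity, have the same nonzero real part.* Suppose two such roots have sum $\Sigma$ and product $\Theta$. Then $\Sigma^2-4\Theta=-r$ for some $r\ge0$. With $\vartheta=(1-3\alpha)/(1-2\alpha)\in(0,1)$, Vieta's formulas give

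$$\Theta+\Sigma p_3=1,\qquad \Sigma+p_3=\vartheta\Theta p_3,$$

where $p_3$ is the third root. Eliminating $p_3$ yields $\vartheta\Theta^2+(3-\vartheta)\Theta+1-r=0$. The discriminant is $(1-\vartheta)(9-\vartheta)+4\vartheta r>0$, so $\Theta$ and $\Sigma^2$ are real. As $\Re\Sigma\ne0$, it follows that $\Sigma$, then $p_3$, and then $k$ are real.

Consequently, at each point of the semicircle other than $1$, the cubic has a single rightmost root, which is simple and has positive real part. At $k=-1$ this follows from the argument used for $P_N$, since $\varphi>0$.

At $k=1$ the coefficients are positive, so by (a) the rightmost roots form a simple conjugate pair in the right half-plane. They continue to analytic branches $p_\pm(k)$ near $1$. The harmonic function $\Re(p_+-p_-)$ vanishes on the real axis and, by (b), nowhere else. Its derivative with respect to $\Im k$ at $1$ is therefore nonzero, since otherwise several zero curves would cross there.

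Because $P(p)\to0$ as $p\to\infty$, Rouché's theorem transfers these properties to large $N$. Near $1$ the two branches converge together with their derivatives, and they remain conjugate for real $k$. So there is a small open lower half-disc centered at $1$, independent of $N$, that consists of regular values and has $\beta>0$ on its diameter $I_k$. By compactness, the rest of the semicircle is also regular for large $N$.

Take for $\Omega$ the union of this half-disc and a thin tube around the arc that runs from $0$ to $-1$ and then along the semicircle into the half-disc. ∎

### D. A positive Lyapunov exponent

The function $L_\delta(\cdot,b)$ is the decreasing limit, along $t=2^i$, of subharmonic functions. At $k=0$, every $A_h$ fixes the vector with $m_1=1$, $\lambda=-\delta$ and all other entries zero. Hence $L_\delta(0,b)\ge0$, and $L_\delta(\cdot,b)$ is subharmonic. If $\omega$ is the harmonic measure of $\Omega$ at $0$, then

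$$\int_{I_b}\int_{\partial\Omega}L_\delta\,d\omega\,db\ge0 .$$

Suppose that $L_\delta\le0$ almost everywhere on $I_k\times I_b$, for a sequence $\delta\to0$. Discard this part of the integral, divide by $\delta$, and apply Lemma 3 and Fatou's lemma. Since $\beta$ is continuous, and harmonic in $\Omega$, we obtain

$$0\le\int_{\partial\Omega\setminus I_k}\beta\,d\omega=\beta(0)-\int_{I_k}\beta\,d\omega<0,$$

a contradiction. We may therefore fix a small $\delta$ and a real $k\in I_k$ such that $L_\delta(k,b)>0$ for all $b$ in a subset of $I_b$ of positive measure.

We choose $b$ so that the equilibrium is never reached exactly. Write the full asynchronous algorithm in the variables $q$, $\sin\theta\,\lambda_{\min}$, $\sin\theta\,\lambda_{\max}$, $\mu_{\min}/\eta$ and $\mu_{\max}/\eta$. With $\delta$ and $k$ fixed, its coefficients are polynomials in $\eta$, and the unclipped increments of the voltage multipliers are divisible by $\eta$.

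Fix a finite activation sequence and a choice of which projections clip. Starting from zero, $\sin\theta\,\lambda_{\max,1}$ is then a polynomial in $\eta$ that vanishes at $0$. It equals its equilibrium value $1$ for only finitely many $\eta$. There are countably many sequences and choices. So we can fix $b$ such that $L_\delta(k,b)>0$ and no trajectory from $\nu=0$, $q=0$ reaches the equilibrium in finite time.

### E. Failure of convergence

**Lemma 5.** *For these parameters and any initial state, almost surely a trajectory of (10) that tends to zero reaches zero in finite time.*

*Proof.* Let $\psi(x)$ be the probability that the trajectory from $x$ tends to zero. For each activation sequence, the initial states with this property form a subspace. Hence $\psi$ is invariant under nonzero scaling, $\psi$ is upper semicontinuous by Fatou's lemma, and $W=\{\psi=1\}$ is a subspace. Since $\psi(x)=\frac1n\sum_h\psi(A_hx)$, every $A_h$ preserves $W$.

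By the Furstenberg–Kesten theorem [15], $t^{-1}\log\|A_{h(t-1)}\cdots A_{h(0)}\|\to L_\delta>0$ almost surely. So $W$ is a proper subspace. We claim that $W=\{0\}$.

A vector fixed by every $A_h$ has $y=0$. Rows $n,n-1,\dots,1$ of $\hat Gm+\lambda\mathbf 1_1=0$, with $m_n=0$, then give $m=0$ and $\lambda=0$. So if $W\ne\{0\}$, applying some $A_h-I$ produces a nonzero vector of $W$ supported on the variables of a single agent $h$.

If $h<n$, at most two applications of $A_h$ make its entry $m_h$ nonzero. Applying $A_{h+1}-I$ then gives a nonzero multiple of the unit vector of $y_{h+1}$. Continuing along the path, $W$ contains the unit vector of $y_n$.

The map $A_1-I$ sends that vector to the one with $\lambda=b$, $y_1=-b$ and no other nonzero entry. Repeating the argument from agent 1 gives the unit vectors of $y_2,\dots,y_n$, and applying the $A_h$ gives those of $m_2,\dots,m_{n-1}$. Applying $A_1-I$ to the unit vector of $m_2$ gives that of $y_1$, and those of $\lambda$ and $m_1$ follow. So $W$ is the whole space, a contradiction.

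By semicontinuity on the unit sphere, $\sup_{x\ne0}\psi(x)<1$. By Lévy's zero-one law, $\psi(x(t))\to1$ almost surely on the event $x(t)\to0$. On that event, $x(t)$ must therefore eventually be zero. ∎

Consider now the full asynchronous algorithm, on the event $q(t)\to q^*$. Almost surely every agent acts infinitely often. So the inactive multipliers eventually vanish, and $\nu(t+1)-\nu(t)\to0$.

Put $q'(t)=\hat q-G\Phi^T\nu(t)$. Then $q_{h(t)}(t+1)=q'_{h(t)}(t)+o(1)$. Given the past, $h(t)$ selects a largest component of $|q'(t)-q^*|$ with probability at least $1/n$. The conditional Borel–Cantelli lemma therefore gives $q'(t)\to q^*$ almost surely on this event. Since the active rows are independent, $\nu(t)\to\nu^*$.

From some time on, the deviations thus obey (10) and tend to zero. There are countably many possible starting times and states, so Lemma 5 shows that they almost surely reach zero in finite time. Our choice of $b$ excludes this. Hence $\mathbb P(q(t)\to q^*)=0$. ∎
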